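\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\n}{\mathbf{n}}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title[Reinforced regression of arbitrarily high order]{Reinforced regression of arbitrarily high order\\ for the American max-call}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reinforced regression enlarges the basis of a least squares Monte Carlo method by functions computed from earlier approximations of the value function. In experiments this is typically worth about one polynomial degree. We construct a reinforcement for which each level of the hierarchy multiplies the guaranteed order of convergence by $6/5$. The result concerns the continuously exercisable max-call on $d$ assets, in a nondegenerate Black--Scholes model whose dividend yields exceed a positive interest rate. At depth $I$, accuracy $\eps$ is reached with $s^{-1/2}\eps^{-\frac45(5/6)^Id-o(1)}$ basis functions at time to maturity $s$. In contrast, polynomial bases, and all bases fixed independently of the units of the assets, need at least $\eps^{-2d/5+o(1)}$ functions. Thus a depth of order $\log d$ removes the dimension from the exponent. The proof includes regularity estimates for the exercise boundary which hold up to maturity. All bounds are asymptotic as $\eps\to0$, with constants depending on $d$ and $I$.
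\end{abstract}

\maketitle

\section{Introduction}

Regression Monte Carlo is the standard numerical approach to optimal stopping problems with several state variables. Going backwards in time, one projects the continuation function onto a finite dimensional space, using simulated transitions \cite{TvR}. The attainable accuracy depends on this space.

For a fixed number of exercise dates the continuation functions are smoothed by the transition density, and efficient approximations are available, see e.g.\ \cite{Gonon,YangLi}. The situation changes under continuous exercise. By smooth fit, the value function leaves the payoff quadratically, so its second derivatives jump across an unknown hypersurface. This singularity limits the order of convergence, however high the degree of the basis.

Belomestny, Schoenmakers, Spokoiny and Zharkynbay \cite{BSSZ} proposed to \emph{reinforce} the basis with value functions that the algorithm has already computed. Bayer, Belomestny, Hager, Pigato, Schoenmakers and Spokoiny \cite{ROC} arranged this in a hierarchy of depth $I$, in which each level supplies basis functions to the next. For the max-call they observed a gain of about one polynomial degree, already at small depth. Their analysis suggests that reinforcement matters most when exercise dates are dense, but their error bound grows exponentially in the number of dates \cite[Section~6]{ROC}. This leaves open whether a basis generated by the algorithm can converge at a better \emph{order} than every basis fixed in advance, and what is gained from depth.

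In this work we answer both questions for the American version of their main example, the max-call on $d$ assets in the Black--Scholes model. We assume that the covariance is nondegenerate and that the dividend yields exceed the interest rate, which is positive. At a fixed date, in terms of the number $K$ of basis functions, we prove the following bounds on the $L^2$ error:
\begin{equation}\label{eq:summary}
\text{fixed basis: at least } K^{-\frac{5}{2d}-o(1)},\qquad
\text{depth $I$: at most } K^{-\frac{5}{4d}\left(\frac65\right)^I+o(1)}.
\end{equation}
The lower bound (Theorem~\ref{thm:lower}) holds for every linear space, in the worst case over the units in which the assets are quoted. For polynomials it holds for each single contract. The upper bound (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is attained by an explicit hierarchy of linear least squares regressions, and it includes the errors from time discretization and sampling. At time to maturity $s$ the basis is larger by a factor of at most order $s^{-1/2}$, in every dimension.

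More precisely, the reinforcing functions are local polynomials, cut off along an estimate of the exercise boundary. Suppose that one level delivers prices with error $\eta$. We extrapolate the deltas from both sides of a cell and find where they agree. This locates the boundary with error about $\eta$. Cut polynomials then miss the value function by $\eta^2$ on a strip of width $\eta$, that is, by $\eta^{5/2}$ in $L^2$. A backward recursion with $J$ dates turns this into a total error $J^{-1/2}+J^{1/2}\eta^{5/2}$, and the best $J$ gives $\eta^{5/4}$. We give up a little of this gain, to pay for the extrapolation, and obtain $\eta^{6/5}$.

This argument needs quantitative smoothness of the exercise boundary, including near maturity, where the boundary runs into the kinks of the payoff. Laurence and Salsa \cite{LS} proved smoothness before maturity, and Shahgholian \cite{Sh} studied free boundaries near the initial state. We prove estimates of every order at the parabolic scale, with only logarithmic losses as maturity is approached (Proposition~\ref{prop:reg}). Our results therefore need no regularity hypothesis on the solution.

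As a by-product, for $I$ of order $\log d$ the total cost is a power of $1/\eps$ which does not depend on $d$. In the terminology of \cite{BKS}, the method has semi-tractability index $0$ for this problem. For continuous time stopping of general diffusions, \cite{BKS} obtains index $2$ for a weighted stochastic mesh, and an infinite index from the known bounds for least squares. The nested method of \cite{GC} is dimension-free, but its cost bound is not polynomial in $1/\eps$. Our cost exponent, $73$, is not optimized, and we make no claim of practical efficiency.

Several ingredients come from elsewhere. Locating a singularity by two-sided extrapolation is Harten's subcell resolution \cite{Harten,ACDD}. Cut polynomials are used in extended finite elements \cite{MDB}. A two-level method for the elliptic obstacle problem, which first locates the free boundary and then uses quadratic elements, appears in \cite{WEH}. The orthogonality argument which controls the backward recursion is due to Tsitsiklis and Van Roy \cite{TvR}. The new point is that the gain from the cut exceeds the loss in the recursion, so that the two can be iterated to any order.

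\subsection*{Outline of the paper}
Section~\ref{sec:setting} introduces the model and states the properties of the value function that we need. Section~\ref{sec:alg} defines the algorithm. Its cost is computed in Section~\ref{sec:cost} and its error in Section~\ref{sec:conv}. Section~\ref{sec:reg} proves the regularity estimates, and Section~\ref{sec:lower} proves the lower bound.

\section{Setting}\label{sec:setting}

Fix $d\ge2$ and $T>0$. The logarithmic prices are
\[
X^x_s=x+bs+\Sigma^{1/2}Z_s,\qquad b_l=r-\delta_l-\tfrac12\Sigma_{ll},
\]
where $Z$ is a $d$-dimensional Brownian motion. The following is assumed throughout. It holds for the benchmark in \cite[Section~7]{ROC}, where $r=0.05$ and $\delta_l=0.1$.

\begin{assumption}\label{ass}
The matrix $\Sigma$ is positive definite, and $\delta_l>r>0$ for all $l$.
\end{assumption}

We normalize the strike to $1$. We also need options on nonempty subsets $A\subset\{1,\dots,d\}$ of the assets, for which $X$ is restricted to the coordinates in $A$. For $x\in\R^A$ put
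\[
g_l(x)=e^{x_l}-1,\qquad g_A(x)=\max_{l\in A}g_l(x)_+,\qquad m(x)=1+g_A(x),
\]
\[
V_A(t,x)=\sup_{\tau\le t}\E\big[e^{-r\tau}g_A(X^x_\tau)\big],
\]
with the supremum over stopping times. Dates are always measured as \emph{time to maturity}. We write $V$ for the value with all $d$ assets. The exercise regions and the exercise boundary are
\[
S_{A,l}(t)=\{x:V_A(t,x)=g_l(x)\},\qquad \Gamma_A(t)=\bigcup_{l\in A}\partial S_{A,l}(t).
\]

The function $V_A$ is continuous, nondecreasing in $t$ and positive for $t>0$. On $\{V_A>g_A\}$ it solves $\partial_tV_A=\mathcal AV_A$, where $\mathcal A=\frac12\operatorname{tr}(\Sigma\nabla^2)+b\cdot\nabla-r$. For $t>0$ it belongs locally to $W^{2,1}_p$, for all $p<\infty$, wherever $g_A$ is smooth; see \cite{Friedman,JLL}.

Positive constants $c,C$ may depend on the model, on $d$ and $T$, and on the depth $I$ and degree $k$ introduced below. For $t\le3T$, the variable $\sup_{s\le t}m(X^x_s)/m(x)$ has bounded moments of each order. In particular $V_A\le Cm$.

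Parts (i) and (ii) of the next lemma are classical, see \cite{BD,CW}.

\begin{lemma}\label{lem:basic}
Let $0<t\le3T$ and $l\in A$.
\begin{enumerate}
\item[(i)] $V_A(t,\cdot)-g_l$ is nonincreasing in all directions of the cone $\mathcal C_l=\{y:y_l\ge0,\ y_n\le0\text{ for }n\ne l\}$. The image of $S_{A,l}(t)$ under the componentwise exponential is convex.
\item[(ii)] If exercise is allowed only after $\Delta t,2\Delta t,\dots,j\Delta t=t$ units of time, the value at $x$ decreases by at most $Cm(x)\Delta t$.
\item[(iii)] Let $L\ge1$ and $A'=\{n\in A:x_n\ge\max x-L\sqrt t\}$. Then
\[
0\le V_A(t,x)-V_{A'}(t,x_{A'})\le Cm(x)e^{-cL^2}.
\]
\item[(iv)] For all $x$ and all $s,\rho>0$, we have $\mathsf P\big(\dist(X^x_s,\Gamma_A(t))\le\rho\big)\le C\rho/\sqrt s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As a function of the prices, the payoff is convex, and it is nondecreasing and $1$-Lipschitz in each price. Discounted prices are supermartingales which depend linearly on their initial values. Hence $V_A$ has the same three properties, and both claims follow.

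(ii) Round $\tau$ up to the first allowed time $\tau'$. On the event $g_A(X_\tau)=g_l(X_\tau)$,
\[
\E\big[e^{-r(\tau'-\tau)}g_A(X_{\tau'})\,\big|\,\mathcal F_\tau\big]\ge e^{X_{\tau,l}-\delta_l\Delta t}-1\ge g_A(X_\tau)-\delta_l\,m(X_\tau)\Delta t .
\]
On the event $g_A(X_\tau)=0$ nothing is lost. Take expectations.

(iii) The two payoffs agree up to time $t$ unless an asset outside $A'$ overtakes the initial leader. This has probability at most $Ce^{-cL^2}$. Apply the Cauchy--Schwarz inequality.

(iv) Let $e=e_l-\sum_{n\ne l}e_n$. If $y$ is within distance $\rho$ of $\partial S_{A,l}(t)$, then (i) gives $y+2\rho e\in S_{A,l}(t)$ and $y-2\rho e\notin S_{A,l}(t)$. On each line parallel to $e$, such points therefore lie in an interval of length $C\rho$. Conditionally on the line, $X_s^x$ is Gaussian with variance at least $cs$.
\end{proof}

The next statement is the main analytic input. It is proved in Section~\ref{sec:reg}.

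\begin{proposition}\label{prop:reg}
For every $k\ge2$ there is a constant $C$ with the following property. Let $0<t\le T$, $z\in\R^A$ and $B=Cm(z)(2+|\log t|)^C$. On the ball $|y|\le1/B$,
\begin{equation}\label{eq:rep}
V_A(t,z+\sqrt t\,y)=a(y)+t\,q(y)_+^2,\qquad \|a\|_{C^{k+1}}+\|q\|_{C^{k+1}}\le B.
\end{equation}
Here either $q\equiv-1$, or else $|\nabla q|\ge1/B$ and $q(y)=0$ exactly when $z+\sqrt t\,y\in\Gamma_A(t)$. The second alternative holds if $z\in\Gamma_A(t)$.
\end{proposition}

\section{Hierarchical reinforced regression with cut polynomials}\label{sec:alg}

Fix a depth $I\ge0$, a compactly supported initial law $\nu$ on $\R^d$, and an accuracy parameter $\eps$. Put $L=\log(1/\eps)$. All statements are for sufficiently small $\eps$, depending on the model, $d$, $T$, $I$ and $\nu$. We write
\[
u\lesssim v\quad\text{if}\quad u\le e^{CL^{2/3}}v,
\]
so that the hidden factor is $\eps^{-o(1)}$.

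Level $i\in\{0,\dots,I\}$ has target accuracy, number of time steps and spatial range
\[
\eps_i=\eps^{(5/6)^{I-i}},\qquad J_i=\lceil\eps_i^{-2}\rceil,\qquad R_i=2(I-i+1)L^{2/3}.
\]
Its relative mesh size is $h_0=\eps_0^{4/5}$ for $i=0$, and $h_i=\eps_0^{1/25}$ for $i\ge1$. The polynomial degree, truncation level and sample size are
\[
k=\lceil350(6/5)^I\rceil,\qquad W=e^{R_0+2L^{2/3}},\qquad M=\lceil\eps^{-54}\eps_0^{-4d/5}\rceil .
\]
For $-1\le i\le I$ let $N_i=J_{i+1}\cdots J_I$ and $\mathcal D_i=\{nT/N_i:1\le n\le N_i\}$. Thus $\mathcal D_I=\{T\}$, and $\mathcal D_i\subset\mathcal D_{i-1}$. Since $2\sum_{n\ge0}(5/6)^n=12$, and $h_i^k\le\eps^{14}$,
\begin{equation}\label{eq:dates}
N_{-1}\lesssim\eps^{-12},\qquad s\gtrsim\eps^{12}\quad\text{and}\quad h_i^k\lesssim s\eps^2\quad\text{for all }s\in\mathcal D_{-1}.
\end{equation}

\subsection{The standard basis}
Fix a level $i$, a set $A$ and a date $s\in\mathcal D_{i-1}$. By Lemma~\ref{lem:basic}(iii), at a point $x$ only the assets in
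\[
A_s(x)=\{l\in A:x_l\ge\max x-L\sqrt s\}
\]
matter. Let $\mathcal X_{i,A}=[-R_i-L^{2/3},R_i+L^{2/3}]^A$. For nonempty $A'\subset A$, divide $\R^{A'}$ into half-open cubes of side $h_i\sqrt s$. Keep those cubes $Q$ which meet the tube
\begin{equation}\label{eq:tube}
\{x\in\mathcal X_{i,A'}:\max x-\min x\le L\sqrt s\}.
\end{equation}
The \emph{cells}
\[
E_{A',Q}=\{x\in\R^A:A_s(x)=A',\ x_{A'}\in Q\}
\]
are disjoint and cover $\mathcal X_{i,A}$. The standard basis consists of the functions
\begin{equation}\label{eq:std}
\one_{E_{A',Q}}(x)\,\psi(x_{A'}),\qquad\psi\text{ a monomial of degree at most }k.
\end{equation}
For $i=0$ their span is denoted by $\Psi^{(0)}_A(s)$.

\subsection{The reinforcement}
Let $i\ge1$, and suppose that level $i-1$ supplies approximate prices $v^{(i-1)}_{A'}(s,\cdot)$. For a cube $Q$ as above and $l\in A'$, consider the shifted cubes
\[
Q_l^\pm=Q\pm(d+1)h_i\sqrt s\,e_l .
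\]
Let $\pi^\pm_{Q,l}$ be the polynomial of degree at most $k$ in each variable which interpolates $v^{(i-1)}_{A'}(s,\cdot)$ at the $(k+1)^{|A'|}$ equispaced \emph{nodes} of the closure of $Q_l^\pm$. The reinforcing functions are
\begin{equation}\label{eq:reinf}
\one_{E_{A',Q}}(x)\,\psi(x_{A'})\,\chi_{Q,l}(x_{A'}),\qquad
\chi_{Q,l}=\one\{\partial_l\pi^+_{Q,l}>\partial_l\pi^-_{Q,l}\}.
\end{equation}
Let $\Psi^{(i)}_A(s)$ be the span of \eqref{eq:std} and \eqref{eq:reinf}. All directions $l$ are included in all cells. The algorithm therefore does not have to decide which cells meet the exercise boundary.

\subsection{The hierarchy}
A \emph{run} of level $i$ has as input a set $A$, a maturity $t\in\mathcal D_i$, and a law of $X_0$ supported in $[-R_i,R_i]^A$. Put $J=J_i$, $\Delta t=t/J$ and $t_j=j\Delta t$. Note that $t_j\in\mathcal D_{i-1}$ for $1\le j\le J$. Let $\mu_j$ be the law of $X_{t-t_j}$.

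Start with $v_0=g_A\wedge W$. For $j=1,\dots,J$, draw $M$ fresh independent copies $(\xi_n,\xi_n')$ of $(X_{t-t_j},X_{t-t_{j-1}})$, and set
\begin{equation}\label{eq:run}
\begin{gathered}
\widehat c_j\in\operatorname*{arg\,min}_{\psi\in\Psi^{(i)}_A(t_j)}\sum_{n=1}^M\big|e^{-r\Delta t}v_{j-1}(\xi_n')-\psi(\xi_n)\big|^2,\\
c_j=(\widehat c_j\vee0)\wedge W,\qquad v_j=\max(g_A\wedge W,c_j).
\end{gathered}
\end{equation}
This is the usual recursion of \cite{TvR}. For $X_0=x$ we define $v^{(i)}_A(t,x)=c_J(x)$.

The levels are computed consecutively. For $i=0,\dots,I-1$, we perform one run of level $i$ for each set, date and node which is needed in \eqref{eq:reinf} at level $i+1$. Finally we perform one run of level $I$, with all assets, maturity $T$ and initial law $\nu$. Its functions $c_1,\dots,c_{J_I}$ are the output.

\begin{remark}
As in Algorithm~A of \cite{ROC}, each level is a linear regression whose additional basis functions come from the level below. There are two main differences. We reinforce with cut polynomials instead of the lower value function itself, a freedom left open in \cite[Remark~4.2]{ROC}. Also, the lower level is restarted at each node, with its own time step. This gives pointwise errors proportional to the time to maturity, which we need near maturity.
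\end{remark}

\section{Computational cost}\label{sec:cost}

Arithmetic operations, evaluations of elementary functions and Gaussian samples are counted at unit cost.

\begin{theorem}\label{thm:cost}
Every regression at date $s$, at any level, has
\[
K\lesssim s^{-1/2}\eps^{-\frac45(5/6)^Id}
\]
basis functions. The total cost of the algorithm is $\lesssim\eps^{-72-\frac{21}{25}(5/6)^Id}$.
\end{theorem}

\begin{proof}
The tube \eqref{eq:tube} is covered by $\lesssim s^{-1/2}$ cubes of side $L\sqrt s$. It therefore meets $\lesssim s^{-1/2}h_i^{-d}$ grid cubes. Each cell carries a bounded number of basis functions and nodes, and $h_i\ge\eps_0^{4/5}$. This proves the first claim.

By \eqref{eq:dates}, there are $\lesssim\eps^{-6}\eps_0^{-d/25}$ nodes for each date. Level $i$ has $N_i$ maturities and $J_i$ regressions per run, and $N_iJ_i\le N_{-1}$. So the total number of regressions is $\lesssim\eps^{-18}\eps_0^{-d/25}$. Each regression splits into problems with boundedly many unknowns, one for each cell. Evaluating $v_{j-1}$ requires finding the cell and evaluating boundedly many stored polynomials, with no recursion. Hence each regression costs $\lesssim M$.
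\end{proof}

\section{Convergence analysis}\label{sec:conv}

We first consider a single regression. It is essential that the inherited error enters with coefficient exactly one.

\begin{lemma}\label{lem:ls}
Let $(\xi_n,Y_n)$, $n\le M$, be independent copies of $(\xi,Y)$, where $0\le Y\le W$ and $\xi$ has law $\mu$. Put $\widetilde c(\xi)=\E[Y|\xi]$. Let $\widehat c$ be a least squares fit in a space $\Psi$ of dimension at most $K$, and $\bar c=(\widehat c\vee0)\wedge W$. Fix a function $c^*$ with values in $[0,W]$, and $\phi\in\Psi$ with $|\phi|\le W$. If $u\ge1$ and $K+u\le M$, then with probability at least $1-4e^{-u}$,
\[
\|\bar c-c^*\|_{L^2(\mu)}^2\le\|\widetilde c-c^*\|_{L^2(\mu)}^2+\|\phi-c^*\|_{L^2(\mu)}^2+CW^2\sqrt{(K+u)/M}.
\]
\end{lemma}

\begin{proof}
Put $\omega=\sqrt{(K+u)/M}$. Let $\|\cdot\|_M$ be the empirical norm, $\Pi$ the empirical projection onto $\Psi$, and $\eta_n=Y_n-\widetilde c(\xi_n)$. By orthogonality,
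\begin{align*}
\|\bar c-c^*\|_M^2\le\|\widehat c-c^*\|_M^2&=\|\Pi(\widetilde c-c^*)+\Pi\eta\|_M^2+\|\Pi c^*-c^*\|_M^2\\
&\le\big(\|\widetilde c-c^*\|_M+\|\Pi\eta\|_M\big)^2+\|\phi-c^*\|_M^2 .
\end{align*}
Each of the following four estimates fails with probability at most $e^{-u}$.

Condition on the $\xi_n$, and apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of the range of $\Pi$, with at most $5^K$ points. This gives $\|\Pi\eta\|_M\le CW\omega$. By Hoeffding's inequality again, $\|\widetilde c-c^*\|_M^2$ and $\|\phi-c^*\|_M^2$ each exceed their means by at most $CW^2\omega$.

Finally, the truncated elements $f$ of $\Psi$ form a VC-subgraph class of index at most $K+2$. The entropy bound \cite[Theorems~2.6.7 and~2.14.1]{VW} and the bounded differences inequality give $\|f-c^*\|_{L^2(\mu)}^2\le\|f-c^*\|_M^2+CW^2\omega$, simultaneously for all such $f$.
\end{proof}

The next lemma quantifies the effect of reinforcement.

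\begin{lemma}\label{lem:approx}
Let $0\le i\le I$ and $s\in\mathcal D_{i-1}$. If $i\ge1$, assume that
\begin{equation}\label{eq:nodes}
|v^{(i-1)}_{A'}(s,x)-V_{A'}(s,x)|\lesssim s\eps_{i-1}
\end{equation}
for all $A'$ and all nodes $x$. Then there are $\rho\lesssim\eps_i^{4/5}$ and $\phi\in\Psi_A^{(i)}(s)$, with $|\phi|\le W$, such that on every cell $E_{A',Q}$
\begin{equation}\label{eq:approx}
|V_A(s,x)-\phi(x)|\lesssim s\eps^2+s\rho^2\,\one\{\dist(x_{A'},\Gamma_{A'}(s))\le\rho\sqrt s\}.
\end{equation}
\end{lemma}

\begin{proof}
We construct $\phi$ cell by cell. By Lemma~\ref{lem:basic}(iii) and \eqref{eq:dates}, it suffices to approximate $V_{A'}(s,\cdot)$ on $Q$. Apply Proposition~\ref{prop:reg} at the centre $z$ of $Q$, and use the variable $y=(x_{A'}-z)/\sqrt s$. In this variable $Q$ has side $h=h_i$. We have $B\lesssim1$, while $h$ is a fixed positive power of $\eps$. Hence $hB^2\to0$, and \eqref{eq:rep} holds on $Q$ and on all $Q_l^\pm$. Let $P_0$ and $P_1$ be the Taylor polynomials of degree $k$ of $a$ and $sq^2$. By \eqref{eq:dates}, their errors on these cubes, and the errors of their first derivatives, are $\lesssim h^k\lesssim s\eps^2$.

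If $q$ has no zero in $\overline Q$, take $\phi=P_0$ or $\phi=P_0+P_1$, according to its sign. Otherwise we take $\phi=P_0+\chi P_1$, with an available indicator $\chi$ such that
\begin{equation}\label{eq:mismatch}
\chi(y)\ne\one\{q(y)>0\}\quad\Longrightarrow\quad|q(y)|\lesssim\eps_i^{4/5}\qquad(y\in Q).
\end{equation}
Since $|\nabla q|\ge1/B$, any such $y$ lies within distance $\lesssim\eps_i^{4/5}$ of a zero of $q$. So \eqref{eq:mismatch} implies \eqref{eq:approx}. The bound $|\phi|\le W$ follows because $V_A\le Cm\le CWe^{-L^{2/3}}$ on the cells.

For $i=0$ take $\chi=0$. Indeed, $|q|\le CBh_0\lesssim\eps_0^{4/5}$ on all of $Q$.

Now let $i\ge1$, and let $y^\circ\in\overline Q$ be a zero of $q$. Choose $l$ to maximize $\kappa=|\partial_lq(y^\circ)|$, so that $\kappa\ge1/(dB)$. Let $\varsigma$ be the sign of $\partial_lq(y^\circ)$. On $Q$ we have $\varsigma\partial_lq\ge\kappa/2$. On the closure of $Q_l^\pm$, Taylor's formula gives
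\[
\pm\varsigma q\ge(d+1)h\kappa-dh\kappa-CBh^2>0 .
\]
Thus the two shifted cubes lie on opposite sides of the boundary. On $Q_l^\pm$ the value function equals a smooth function $f^\pm$, where $\{f^+,f^-\}=\{a,a+sq^2\}$ and $f^+-f^-=\varsigma sq^2$. Consequently
\begin{equation}\label{eq:deltas}
\partial_l(f^+-f^-)=2s|\partial_lq|\,q\quad\text{on }Q.
\end{equation}
By \eqref{eq:nodes}, the difference between $\pi^\pm_{Q,l}$ and the Taylor polynomial of $f^\pm$ is $\lesssim s\eps_{i-1}$ at the nodes of $Q^\pm_l$. This difference has degree at most $k$ in each variable, so it is determined by its values at the nodes. Rescale the cubes to unit size and use the equivalence of norms in finite dimension. This yields
\[
\sup_Q|\partial_l\pi^\pm_{Q,l}-\partial_lf^\pm|\lesssim s\eps_{i-1}/h .
\]
By \eqref{eq:deltas}, the indicator $\chi_{Q,l}$ can differ from $\one\{q>0\}$ only where $|q|\lesssim\eps_{i-1}/h$. Finally $h\ge\eps_{i-1}^{1/25}$, so $\eps_{i-1}/h\le\eps_{i-1}^{24/25}=\eps_i^{4/5}$. This proves \eqref{eq:mismatch}.
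\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and fix $d$, $T$, $I$ and $\nu$. For sufficiently small $\eps$, with probability at least $1-\eps$, every run of the algorithm satisfies
\begin{equation}\label{eq:main}
\max_{1\le j\le J_i}\|c_j-V_A(t_j,\cdot)\|_{L^2(\mu_j)}\lesssim t\,\eps_i,
\end{equation}
where $i$ is its level and $t$ its maturity. In particular, the output approximates the American value function at all its dates with error $\lesssim\eps$.
\end{theorem}

\begin{proof}
We use induction on $i$. For runs started at a point, \eqref{eq:main} with $j=J_i$ is a pointwise bound. So \eqref{eq:main} at level $i-1$ implies \eqref{eq:nodes}, and Lemma~\ref{lem:approx} is available at level $i$. At level $0$ it needs no hypothesis.

Consider a run of level $i$. Let $\phi_j$ be given by Lemma~\ref{lem:approx} at date $t_j$, with a common $\rho\lesssim\eps_i^{4/5}$. Define the exact Bermudan quantities
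\[
v_0^*=g_A\wedge W,\qquad c_j^*(x)=e^{-r\Delta t}\E\,v^*_{j-1}(X^x_{\Delta t}),\qquad v_j^*=\max(g_A\wedge W,c_j^*).
\]
The probability that some coordinate of $X$ moves by $L^{2/3}$ before time $T$ is at most $Ce^{-cL^{4/3}}$. This is smaller than every power of $\eps$. It bounds both the $\mu_j$-measure of the complement of $\mathcal X_{i,A}$, and the probability that the cap $W$ is reached from a point of $\mathcal X_{i,A}$. Lemma~\ref{lem:basic}(ii), the Cauchy--Schwarz inequality and \eqref{eq:dates} therefore give
\begin{equation}\label{eq:gap}
\|c_j^*-V_A(t_j,\cdot)\|_{L^2(\mu_j)}\lesssim\Delta t .
\end{equation}

For $j<J$, Lemma~\ref{lem:basic}(iv) shows that the strips in \eqref{eq:approx} have total $\mu_j$-measure at most $C\rho\sqrt{J/(J-j)}$. These bounds sum to at most $CJ\rho$. For $j=J$ we bound the measure by one. Hence
\begin{equation}\label{eq:sum}
\sum_{j=1}^J\|\phi_j-c_j^*\|_{L^2(\mu_j)}^2\lesssim t^2\big(J^{-1}+J\eps^4+J\rho^5+\rho^4\big)\lesssim t^2\eps_i^2 .
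\end{equation}

Put $\mathcal E_j=\|c_j-c_j^*\|_{L^2(\mu_j)}$ and $\mathcal E_0=0$. The regression function at step $j$ is $\widetilde c_j(x)=e^{-r\Delta t}\E\,v_{j-1}(X^x_{\Delta t})$, with $v_{j-1}$ held fixed. By Jensen's inequality,
\[
\|\widetilde c_j-c_j^*\|_{L^2(\mu_j)}\le\|v_{j-1}-v_{j-1}^*\|_{L^2(\mu_{j-1})}\le\mathcal E_{j-1}.
\]
Apply Lemma~\ref{lem:ls} with $u=L^2$, conditionally on all earlier samples. These determine the basis, $\phi_j$ and $v_{j-1}$. By Theorem~\ref{thm:cost} and \eqref{eq:dates}, the sampling term is $\lesssim\eps^{24}\lesssim(\Delta t)^2$. Thus
\[
\mathcal E_j^2\le\mathcal E_{j-1}^2+\|\phi_j-c_j^*\|_{L^2(\mu_j)}^2+e^{CL^{2/3}}(\Delta t)^2 .
\]
Summing over $j$ and using \eqref{eq:sum} gives $\mathcal E_j\lesssim t\eps_i$. Together with \eqref{eq:gap}, this is \eqref{eq:main}.

The hidden constants are the same for all runs of one level, and there are $I+1$ levels. The algorithm performs at most $\eps^{-C}$ regressions, so the total probability of failure is at most $4\eps^{-C}e^{-L^2}\le\eps$.
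\end{proof}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, error at most $\eps$ is attained, with probability at least $1-\eps$, by a hierarchy of depth $I$ in which every regression at date $s$ has at most
\[
s^{-1/2}\eps^{-\frac45(5/6)^Id-o(1)}
\]
basis functions. If $I\ge\log d/\log(6/5)$ and $\eps$ is sufficiently small, then this number is at most $s^{-1/2}\eps^{-1}$, and the total cost is at most $\eps^{-73}$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:cost} and~\ref{thm:main} with the parameter $\eps e^{-L^{3/4}}$ in place of $\eps$.
\end{proof}

\section{Regularity up to maturity}\label{sec:reg}

We now prove Proposition~\ref{prop:reg}. We fix $A$, drop it from the notation, and write $d$ for $|A|$. Steps~1 and~2 below identify a scale, logarithmically smaller than $\sqrt t$, at which the problem is nearly stationary. The remaining steps follow the usual scheme for regular free boundary points \cite{Caf,AK}, keeping all constants uniform.

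Let $P_\varrho=\{(s,y):|s|<\varrho^2,\ |y|<\varrho\}$, and let $C^\gamma_p$ denote the parabolic H\"older spaces. Besides the standard Harnack, $W^{2,p}$ and Schauder estimates (see \cite{Lieberman} for the parabolic ones), we use three known results.

\begin{enumerate}
\item[(F1)] Let $u\ge0$ have at most quadratic growth and solve $\Delta u=F_0\one\{u>0\}$ in $\R^d$, with a constant $F_0>0$. Suppose that $0\in\partial\{u>0\}$ and that $u$ vanishes on a nonempty open cone. Then $u=\frac12F_0(\n\cdot y)_+^2$ for a unit vector $\n$.
\end{enumerate}
This follows from the classification of homogeneous solutions and Weiss's monotonicity formula \cite[Chapter~3]{PSU}. A blow-down of $u$ vanishes on an open cone, so it is a half-space solution. These have the least Weiss energy among blow-ups. The energy is therefore constant, and $u$ is homogeneous.

For the other two results, let $\Omega=\{y_d>\beta(s,y')\}$ with $\beta(0,0)=0$. Let $U_1,U_2$ be continuous up to the boundary, solve $(\partial_s-\Delta)U_n=f_n$ in $\Omega\cap P_2$, and vanish on the graph of $\beta$.
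\begin{enumerate}
\item[(F2)] (Torres-Latorre \cite{TL}.) For each $\omega>0$ there is $\eta_0>0$ such that the following holds. Suppose that $\beta$ has parabolic Lipschitz constant at most $\eta_0$, that $|U_1|,|f_1|\le1$ and $0<U_2\le1$, and that $U_2(-\frac34,\frac12e_d)\ge\omega$ and $|f_2|\le\eta_0$. Then $U_1/U_2$ is bounded in $C_p^{1/2}(\Omega\cap P_{1/2})$, in terms of $d$ and $\omega$.
\item[(F3)] (Kukuljan \cite{Kuk}.) Let $\gamma>1$ be noninteger. Suppose that $\beta\in C^\gamma_p$ and $f_n\in C_p^{\gamma-1}$, that the $U_n$ are bounded, and that $U_2\ge\omega(y_d-\beta)$ with $\omega>0$. Then $U_1/U_2\in C_p^\gamma$ up to the boundary in a smaller cylinder. The radius and the norm are controlled by $d,\gamma,\omega$ and the norms of the data.
\end{enumerate}
If $d=1$, we apply these after adding a dummy space variable.

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Call $p=(t_0,x_0)$ an \emph{exercise point} if $0<t_0\le2T$ and $x_0\in S_l(t_0)$ for some $l$. Put $w=V-g_l\ge0$. Call $p$ a \emph{boundary point} if it also lies in the closure of $\{w>0\}$. With $D=(\Sigma/2)^{1/2}$, define
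\[
\Lambda=2+|\log t_0|,\qquad u_{p,\lambda}(s,y)=\frac{w(t_0+\lambda^2s,\,x_0+\lambda Dy)}{m(x_0)\lambda^2}.
\]
No constant below depends on $p$.

\smallskip
\emph{Step 1: size of the solution.} Let $H(t,x)=e^{-rt}\E[(g-g_l)(X^x_t)]$, and note that $g-g_l\ge0$. The European price is $H+e^{x_l-\delta_lt}-e^{-rt}$. Lemma~\ref{lem:basic}(ii), with a single exercise date, gives
\begin{equation}\label{eq:H}
|w-H|\le Ct\,m(x),\qquad\text{and hence}\qquad H(p)\le Ct_0\,m(x_0).
\end{equation}
Suppose that $x_{0,l}\le\sqrt{t_0}$, or that $x_{0,l}-x_{0,n}\le\sqrt{t_0}$ for some $n\ne l$. With probability at least $c$, asset $l$ then ends at least $\sqrt{t_0}$ below the strike or below asset $n$, in logarithmic units. So $H(p)\ge c\sqrt{t_0}\,m(x_0)$. This contradicts \eqref{eq:H} if $t_0\le t_*$, for a small constant $t_*$. For $t_0>t_*$ we use $S_l(t_0)\subset S_l(t_*)$. In both cases $g=g_l$ within distance $c\sqrt{t_0}$ of $x_0$.

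Next let $|x-x_0|\le\sqrt{t_0}/\Lambda$ and $|t-t_0|\le t_0/\Lambda^2$. On the ball of radius $\Lambda\sqrt{t_0}$ about $x_0$, the Gaussian density of $X_t^x$ is at most $C$ times that of $X^{x_0}_{t_0}$. The complement of this ball contributes at most $Cm(x_0)e^{-c\Lambda^2}\le Ct_0m(x_0)$ to $H(t,x)$. By \eqref{eq:H}, it follows that $w(t,x)\le Ct_0m(x_0)$.

Put $\lambda_1=c\sqrt{t_0}/\Lambda$ with $c$ small. We have shown that $0\le u_{p,\lambda_1}\le C\Lambda^2$ in $P_2$. For $\lambda\le\lambda_1$, the function $u=u_{p,\lambda}$ satisfies almost everywhere in $P_2$
\begin{equation}\label{eq:pde}
\partial_su-\mathcal L_\lambda u=-F\,\one\{u>0\},\qquad\mathcal L_\lambda=\Delta+\lambda\widetilde b\cdot\nabla-\lambda^2r,\quad \widetilde b=D^{-1}b .
\end{equation}
Here $F(y)=(\delta_le^{x_l}-r)/m(x_0)$ with $x=x_0+\lambda Dy$. Since $x_l\ge0$ and $\delta_l>r$, we have $c\le F\le C$. Each derivative of $F$ is $O(\lambda)$.

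\smallskip
\emph{Step 2: decay of the time derivative.} Let $u=u_{p,\lambda_1}$. For small $\tau>0$ put
\[
\theta(s,y)=\big(u(s,y)-u(s-\tau,y)\big)/\tau\ge0 .
\]
The sets $\{u(s,\cdot)>0\}$ increase with $s$. By \eqref{eq:pde}, $\theta$ is therefore a subsolution of $\partial_s-\Delta-\lambda_1\widetilde b\cdot\nabla$. Its integral over $P_{3/2}$ telescopes in $s$ and is at most $C\Lambda^2$. The local maximum principle gives $\theta\le C\Lambda^2$ in $P_1$.

By Lemma~\ref{lem:basic}(i), $\theta$ vanishes on $\{s\le0\}\times D^{-1}\mathcal C_l$. Apply the weak Harnack inequality to $\sup_{P_\varrho}\theta-\theta$. It gives $\sup_{P_{\varrho/4}}\theta\le(1-c)\sup_{P_\varrho}\theta$ for $\varrho\le1$. Hence $\theta\le C\Lambda^2\varrho^\alpha$ in $P_\varrho$, for a constant $\alpha>0$. Let $\tau\to0$, and put $\lambda_2=\lambda_2(t_0)=\lambda_1\Lambda^{-2/\alpha}$. Then
\begin{equation}\label{eq:theta}
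0\le\partial_su_{p,\lambda}\le C(\lambda/\lambda_2)^\alpha\quad\text{in }P_1,\qquad\text{for all }\lambda\le\lambda_2 .
\end{equation}
In particular, $\partial_tw$ tends to zero at every exercise point. Note also that $\lambda_2(t)$ and $\lambda_2(t_0)$ are comparable for $t\in[t_0/2,2t_0]$.

\smallskip
\emph{Step 3: uniform flatness.} We claim that for every $\eta>0$ there is $\kappa>0$ with the following property. If $p$ is a boundary point and $\lambda\le\kappa\lambda_2$, then for some unit vector $\n$ the function $u=u_{p,\lambda}$ satisfies in $P_4$
\begin{equation}\label{eq:flat}
|\nabla u-F(0)(\n\cdot y)_+\n|\le\eta,\qquad\{\n\cdot y>\eta\}\subset\{u>0\}\subset\{\n\cdot y>-\eta\}.
\end{equation}

By \eqref{eq:pde} and \eqref{eq:theta}, we have $|\mathcal L_\lambda u_{p,\lambda}|\le C$ on each time slice of $P_1$, for every $\lambda\le\lambda_2$. Since $u_{p,\lambda}\ge0$ vanishes at the origin, the elliptic Harnack inequality and \eqref{eq:theta} give $u_{p,\lambda}\le C$ in $P_{1/2}$. As this holds at all scales below $\lambda_2$, it is a quadratic growth bound. Moreover $\Delta u+\lambda\widetilde b\cdot\nabla u\ge c$ in $\{u>0\}$. Comparison with a paraboloid gives, for $\varrho\le1$,
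\begin{equation}\label{eq:nondeg}
u(s,y^\circ)>0\quad\Longrightarrow\quad\sup_{|y-y^\circ|\le\varrho}u(s,y)\ge c\varrho^2 .
\end{equation}

Suppose that the claim fails along a sequence with $\lambda/\lambda_2\to0$. We may assume that $l$ is fixed and that $F(0)\to F_0>0$. Use the growth bound, \eqref{eq:theta}, and elliptic $W^{2,p}$ estimates on time slices. A subsequence then converges locally uniformly in $\R^{1+d}$, together with its spatial gradients, to a function $u_\infty$ independent of $s$. The limit has at most quadratic growth, solves $\Delta u_\infty=F_0\one\{u_\infty>0\}$, and vanishes on $D^{-1}\mathcal C_l$. By \eqref{eq:nondeg}, $0\in\partial\{u_\infty>0\}$. So $u_\infty$ is a half-space solution by (F1). The convergence and \eqref{eq:nondeg} now give \eqref{eq:flat} far along the subsequence, a contradiction.

\smallskip
\emph{Step 4: a small Lipschitz constant.} Let $p$ be a boundary point with $t_0\le T$. Fix a small $\eta$, to be chosen in Step~5, and take $\kappa\le\eta$ as in Step~3. Put $\lambda_3=c\kappa\lambda_2$ and $u=u_{p,\lambda_3}$. Here $c$ is so small that Step~3 applies at all boundary points in $P_4$, at all scales up to $4\lambda_3$.

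Consider the map $y\mapsto\lambda_3^{-1}D^{-1}(\exp(\lambda_3Dy)-1)$, with the exponential taken componentwise. On bounded sets it is within $C\eta$ of the identity in $C^1$. By Lemma~\ref{lem:basic}(i), it sends each time slice of $\{u=0\}$ to a convex set. A concave function bounded by $C\eta$ on a ball has slope at most $C\eta$ on a smaller ball. Hence \eqref{eq:flat} shows that in $P_2$, in coordinates with $e_d=\n$,
\[
\{u>0\}=\{y_d>\beta(s,y')\},\qquad|\nabla\beta|\le C\eta .
\]
Now apply Step~3 at the point $(s,y',\beta(s,y'))$, at the scale $|s-\bar s|^{1/2}\lambda_3$. It shows that the slice at time $\bar s$ has a boundary point within distance $\eta|s-\bar s|^{1/2}$ of $(y',\beta(s,y'))$. Thus $|\beta(s,y')-\beta(\bar s,y')|\le C\eta|s-\bar s|^{1/2}$. So $\beta$ has parabolic Lipschitz constant at most $C\eta$, and $\beta(0,0)=0$.

\smallskip
\emph{Step 5: higher regularity.} Fix a unit vector $e$ in the interior of $-D^{-1}\mathcal C_l$, and put $U=\partial_eu$. Then $U\ge0$ by Lemma~\ref{lem:basic}(i). In $\{u>0\}$ we have $(\partial_s-\mathcal L_{\lambda_3})U=-\partial_eF>0$, so $U>0$ there. Since $u(0,\cdot)$ vanishes on the cone, \eqref{eq:flat} gives $e\cdot\n\ge c$ and $U(-\frac34,\frac12\n)\ge c$. These constants do not depend on the small number $\eta$.

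Every first derivative $\partial u$, in space or time, is bounded and vanishes continuously on the graph. For the time derivative this is \eqref{eq:theta}. Multiplication by
\[
\exp\big(\tfrac12\lambda_3\widetilde b\cdot y+\lambda_3^2(r+\tfrac14|\widetilde b|^2)s\big)
\]
turns $\partial u$ into a solution of the heat equation with a smooth right-hand side of size $O(\lambda_3)=O(\eta)$. It leaves quotients unchanged. We now fix $\eta$ so small that (F2) applies, after normalization. Then all quotients $\partial u/U$ are bounded in $C_p^{1/2}$ near the origin.

From here on use coordinates with $e_d=e$, and again write the boundary as a graph $\beta$. The level sets $\{u=\tau\}$ are graphs whose first derivatives are the quotients $-\partial u/U$. Letting $\tau\downarrow0$, we see that $\nabla\beta$ and $\partial_s\beta$ are the boundary values of these quotients. Hence $\beta$ is bounded in $C_p^{3/2}$. By boundary Schauder estimates, so is $\nabla u$ in $\{u>0\}$.

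On the graph, $u$, $\nabla u$ and $\partial_su$ vanish. So $\nabla^2u=F\,\n'\otimes\n'$ there, where $\n'$ is the spatial unit normal. It follows that $\partial_d^2u\ge c$ and $U\ge c(y_d-\beta)$ in $\{u>0\}$, in a smaller cylinder. Now (F3) shows that a bound for $\beta$ in $C_p^\gamma$ gives a bound for the quotients in $C_p^\gamma$, and hence for $\beta$ in $C_p^{\gamma+1}$. We repeat this finitely many times and apply Schauder estimates once more. Then $\beta$, and $u$ in $\{u>0\}$, have $k+4$ bounded spatial derivatives in a cylinder $P_c$.

By Taylor's formula, $u=(y_d-\beta)_+^2G$, where for $y_d\ge\beta$
\[
G(s,y)=\int_0^1(1-\tau)\,\partial_d^2u\big(s,y',\beta+\tau(y_d-\beta)\big)\,d\tau\ge c .
\]
Extend $G(s,\cdot)$ across the graph with bounded $C^{k+1}$ norm, and put $\widetilde q=(y_d-\beta)\sqrt G$. After decreasing $c$, we have in $P_c$
\begin{equation}\label{eq:sqrt}
u=\widetilde q_+^{\,2},\qquad\|\widetilde q(s,\cdot)\|_{C^{k+1}}\le C,\qquad\partial_d\widetilde q\ge c .
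\end{equation}

\smallskip
\emph{Step 6: arbitrary points.} Given $(t,z)$, put $\lambda_4=c\lambda_2(t)$ with $c$ small. Consider the cylinder $[t-\lambda_4^2,t]\times\{|x-z|\le\lambda_4\}$. Note that $\sqrt t/\lambda_4\le C(2+|\log t|)^C$.

If the cylinder contains no exercise point, then $\partial_tV=\mathcal AV$ in it. Interior estimates and $V\le Cm$ give \eqref{eq:rep} with $q\equiv-1$.

Otherwise $g=g_l$ on the cylinder for some $l$, by Step~1, and we take $a$ to be the rescaled $g_l$. If $w\equiv0$ on the cylinder, take $q\equiv-1$. If not, the cylinder contains a boundary point $p$; this is always the case when $z\in\Gamma(t)$. The cylinder then lies in the region where \eqref{eq:sqrt} holds for $p$. There $V=g_l+m(x_0)\lambda_3^2\,\widetilde q_+^{\,2}$, and rescaling gives \eqref{eq:rep} with the second alternative.
\end{proof}

\section{A lower bound for fixed bases}\label{sec:lower}

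Changing the units in which the assets are quoted translates a given basis relative to the value function. We show that no linear space is efficient for all such choices. Averaging over translations is a classical way to bound widths \cite{Ism}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold, and fix $0<t\le T$ and $\sigma>5/(2d)$. There are a ball $O\subset\R^d$ and $c>0$ such that every linear space $\Psi\subset L^2_{\mathrm{loc}}(\R^d)$ of dimension $K\ge1$ satisfies
\[
\sup_{z\in[0,1]^d}\ \inf_{\phi\in\Psi}\|V(t,\cdot)-\phi(\cdot-z)\|_{L^2(O)}\ge cK^{-\sigma}.
\]
On $O$ the order of the coordinates is constant, and the payoff equals some $g_l$.
\end{theorem}

\begin{proof}
We first find a curved piece of the exercise boundary. Let $\Phi(x)=\sum_l(e^{(1+\gamma)x_l}+e^{-\gamma x_l})$. Since $r,\delta_l>0$, we have $\mathcal A\Phi\le0$ for small $\gamma>0$. The ratio of the payoff to $\Phi$ vanishes at infinity, so it attains a maximum $\kappa>0$. Then $V\le\kappa\Phi$, and the maximizer is an exercise point; this argument is from \cite{BL}. Thus some exercise region $S=S_l(t)$ is nonempty.

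The set $S$ is closed and lies in the pointed cone $\{x_l\ge0,\ x_l\ge x_n\text{ for all }n\}$. Each linear form in the interior of the dual cone attains its minimum over $S$ on $\partial S$. By Proposition~\ref{prop:reg}, $\partial S$ is a smooth hypersurface, so the image of its Gauss map has interior points. By Sard's theorem the Gaussian curvature is nonzero on an open piece of $\partial S$. This piece is not contained in finitely many hyperplanes. It therefore contains a point $x^\circ$ with distinct coordinates. Let $O$ be a small ball about $x^\circ$.

Take $\zeta\in C_c^\infty(O)$ equal to one near $x^\circ$, and put $f=\zeta V(t,\cdot)$. Apply Proposition~\ref{prop:reg} with large $k$. In suitable orthonormal coordinates,
\[
f(x)=f_0(x)+G(x)\,(x_d-\beta(x'))_+^2 .
\]
Here $f_0,G,\beta$ have as many derivatives as we need, $f_0$ and $G$ are compactly supported, $G(x^\circ)>0$, and $\det\nabla^2\beta\ne0$. In the Fourier integral of the second term, integration by parts in $x_d$ gives the leading amplitude $2G(x',\beta(x'))(2\pi i\xi_d)^{-3}$. The remaining phase is $\xi'\cdot x'+\xi_d\beta(x')$. For $\xi$ close in direction to the normal at $x^\circ$, it has exactly one critical point, which is nondegenerate. Stationary phase gives
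\begin{equation}\label{eq:fourier}
|\widehat f(\xi)|\ge c|\xi|^{-(d+5)/2}\quad\text{for all large $\xi$ in an open cone.}
\end{equation}

We may assume that $\sigma<3$ and, by enlarging $\Psi$, that $K$ is large. Suppose that the supremum in the theorem is less than $\eta\le1$, and choose approximations $\phi_z\in\Psi$ with error less than $\eta$. Cover $[0,1]^d$ by boundedly many small sets $\mathcal Z_n$. Choose sets $O_n$ with $\operatorname{supp}\zeta-z\subset O_n\subset O-z$ for all $z\in\mathcal Z_n$. For any fixed $\vartheta>0$, Jackson's theorem gives a polynomial $P$ of degree at most $K^\vartheta$ with $\sup_O|\zeta-P|\le CK^{-3}$. Then
\[
\|f(\cdot+z)-\one_{O_n}P(\cdot+z)\phi_z\|_{L^2(\R^d)}\le C(\eta+K^{-3})\qquad(z\in\mathcal Z_n).
\]
All these approximations lie in one space of dimension at most $K'=\lceil CK^{1+\vartheta d}\rceil$, and they have uniformly bounded supports.

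Periodize them onto the torus $\R^d/\mathbb Z^d$; on such functions this is a bounded linear map. Let $\Pi$ be the orthogonal projection onto the periodized space, and let $\mathrm e_\xi(x)=e^{2\pi i\xi\cdot x}$. Integrating the squared distance over $z$ gives
\[
C(\eta+K^{-3})^2\ge\sum_{\xi\in\mathbb Z^d}|\widehat f(\xi)|^2\big(1-\|\Pi\mathrm e_\xi\|^2\big),\qquad\text{where}\quad\sum_\xi\|\Pi\mathrm e_\xi\|^2\le K' .
\]
There are $2K'$ lattice points with $|\xi|\le C(K')^{1/d}$ at which \eqref{eq:fourier} holds. So the sum is at least $c(K')^{-5/d}$. Choosing $\vartheta$ small gives $\eta\ge cK^{-\sigma}$.
\end{proof}

\begin{remark}
Polynomials of a given degree in the prices, or in the logarithmic prices, form translation invariant spaces. For them the supremum over $z$ can be dropped. The bases used for the max-call in \cite[Section~7]{ROC} consist of polynomials in the sorted prices and the payoff. On $O$ these are polynomials in the prices, so the lower bound applies to them for every degree. For a direct comparison with Corollary~\ref{cor:main}, take $t=T$ and let $\nu$ be uniform on $O$. This gives \eqref{eq:summary}. Since $\frac54(\frac65)^4>\frac52$, the order at a fixed date exceeds that of every fixed basis as soon as $I\ge4$.
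\end{remark}

\subsection{Conclusions}
For the American max-call under Assumption~\ref{ass}, reinforcement changes the order of convergence of regression Monte Carlo. Fixed bases are limited to order $5/(2d)$ by the singularity at the exercise boundary. The guaranteed order of the hierarchy grows geometrically with its depth, and a depth logarithmic in $d$ makes the exponents of both basis size and cost independent of $d$.

The constants grow rapidly with $d$ and $I$, and we have not tested the method numerically. We have not shown that reinforcement by the value function alone, as in \cite{BSSZ,ROC}, has the same effect. Other payoffs would require analogues of Lemma~\ref{lem:basic} and Proposition~\ref{prop:reg}. General control problems would also require a substitute for the $L^2$ nonexpansiveness of the Bellman step, which is used in the proof of Theorem~\ref{thm:main}.

\end{document}
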